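# SECOND-ORDER MINIMAXITY IN THE CHANGE-POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

The minimax risk under the zero-one loss is found to the second order in the change-point problem with two known, distinct, mutually absolutely continuous distributions. A lower bound is proved for every sample size $n$, and a randomized equalizer procedure shows that its second-order term is exact for each such pair. This term is of order $1/n$ if the likelihood has ties with positive probability, and of order $1/n^2$ under a density condition which covers normal observations. For almost all pairs of distributions on $d$ points it equals $\exp\{-n^{1/(d+1)+o(1)}\}$. For two points its rate is governed by an irrationality exponent.

**1. Introduction and Summary.** Suppose that the distribution of $n$ independent observations changes from $P$ to $Q$ after an unknown time $\nu$ (Hinkley, 1970). Let $V_n$ be the largest probability of the correct decision which a possibly randomized estimator can guarantee for all $\nu=1,\dots,n$. Thus $1-V_n$ is the minimax risk. Rukhin (1994) proved, in the absence of likelihood ties, that $V_n$ tends to the number $L=\exp\{-\rho(P,Q)\}$ of Lorden (1977), and that maximum likelihood attains this limit. Related asymptotic optimality results are due to Hu and Rukhin (1995), Borovkov (1998) and Chan (2023).

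The question studied here is how far $V_n$ exceeds $L$. The uniform prior, on which Rukhin's bound rests, cannot give an estimate of smaller order than $1/n$. The finite-sample bound of Yadav et al. (2026) does not in general recover the limit itself. The order of $V_n-L$ does not seem to have been determined in the literature, even for normal observations.

Throughout, $P$ and $Q$ are fixed, known, distinct and mutually absolutely continuous. In Section 2 a number $\varepsilon_n$ is defined by an explicit equation, and it is proved that

$$V_n\le L+\varepsilon_n\qquad\text{for every } n.$$

In Section 3 an estimator is constructed which shows, with no further assumptions, that

$$V_n=L+(1+o(1))\,\varepsilon_n .$$

The maximum likelihood estimator, taken as the last maximizer, guarantees only $L+o(\varepsilon_n)$. Both proofs work with the concave majorant of the log-likelihood. The equalizing thresholds are in the spirit of the monotone minimax rules which Zeytinoglu and Mintz (1984) obtained for a bounded location parameter under a monotone likelihood ratio.

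In Section 4 the rate is evaluated. For normal observations it is a multiple of $\pi^2/n^2$, in analogy with the bounded normal mean problem (Levit, 1980; Bickel, 1981). For discrete observations it can be smaller than every power of $n$. However, one always has $V_n-L=\exp\{-o(\sqrt n)\}$, and this cannot be improved.

**2. A Lower Bound for Every Sample Size.** Under $\Pr_\nu$ the observation $x_j$ has distribution $P$ for $j\le\nu$ and $Q$ for $j>\nu$. Let $p,q$ be the densities, and put

$$Z_j=\log p(x_j)-\log q(x_j),\qquad S_k=Z_1+\dots+Z_k.$$

The letters $P$ and $Q$ also denote probabilities for random samples from these distributions. For real $\theta$ define

$$\rho(\theta)=\sum_{k=1}^\infty k^{-1}\big[P(S_k\le k\theta)+Q(S_k>k\theta)\big],\qquad L(\theta)=e^{-\rho(\theta)},\tag{2.1}$$

$$L=L(0),\qquad D(\theta)=L-L(\theta),\qquad \tau=\sum_{k=1}^\infty P(S_k=0).$$

Expressions like (2.1) arise for geometric priors (cf. Rukhin, 1996). Below, $c$ and $C$ are positive constants which may depend on $P,Q$ and may change from line to line.

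Let $h=\int\sqrt{pq}\in(0,1)$ and $\eta=-\log h$. Markov's inequality for $e^{\mp S_k/2}$ gives

$$P(S_k\le k\eta)\le e^{-k\eta/2},\qquad Q(S_k\ge-k\eta)\le e^{-k\eta/2}.\tag{2.2}$$

Hence $0<L<1$ and $\tau<\infty$. Put $I_\theta=(0,\theta]$ for $\theta>0$ and $I_\theta=(\theta,0]$ for $\theta<0$. Then

$$\rho(\theta)-\rho(0)=\sum_{k=1}^\infty k^{-1}E^Q\big[\,|e^{S_k}-1|;\ S_k/k\in I_\theta\big].\tag{2.3}$$

Thus $D$ is nonnegative and nondecreasing in $|\theta|$ on each half-line. Also $D(\theta)\ge\frac L2\min\{1,\rho(\theta)-\rho(0)\}$. The results are expressed through the function

$$J(\varepsilon)=\frac{L\tau}{\varepsilon}+\int_{-\infty}^\infty\log\Big(1+\frac{D(\theta)}{\varepsilon}\Big)\frac{d\theta}{\theta^2},\qquad\varepsilon>0.\tag{2.4}$$

Extend the sample by independent observations, drawn from $P$ for $j\le0$ and from $Q$ for $j>n$, and by an independent uniform variable $u$ on $(0,1)$. This is merely a randomization, and it defines $\Pr_\nu$ for all integers $\nu$. Put $\ell_0=0$ and $\ell_j-\ell_{j-1}=Z_j$, so that $d\Pr_j/d\Pr_i=e^{\ell_j-\ell_i}$.

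As $k\to\infty$, the averages $(\ell_{j+k}-\ell_j)/k$ tend almost surely to $E^QZ_1\in[-\infty,0)$. Some of them exceed this limit, because a nondegenerate centered random walk oscillates. Their supremum is therefore attained, and only for finitely many $k$. The same reasoning applies to the left of $j$.

Starting at the first maximizer of $\ell$ and successively joining the farthest points of extreme slope, one obtains the least concave majorant $\hat\ell$. Its maximal linear pieces, called *faces*, have finite length, and $\hat\ell=\ell$ at their endpoints. (See Abramson and Pitman, 2011, for the theory of such majorants.)

A face of slope $s$ and length $k$ is given the *mark* $(s,k,u)$. For a set $E$ of marks let

$$A(E)=\Pr\nolimits_0(\text{a face with mark in }E\text{ begins at }0),$$

$$B(E)=\Pr\nolimits_0(\text{a face with mark in }E\text{ ends at }0).$$

Define a measure $\alpha$ on the line by

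$$\alpha(I)=\int_{\{s\in I\}}\ \sum_{r=0}^{k-1}e^{rs}\,dA .$$

Two classical identities will be used (Spitzer, 1956; Feller, 1971, Sections XII.7 and XVIII.3). For any random walk, and for $I=(0,\infty)$ or $I=(-\infty,0]$,

$$\Pr(S_k\in I\text{ for all }k\ge1)=\exp\Big\{-\sum_k k^{-1}\Pr(S_k\notin I)\Big\}.$$

Also, if $w_0=1$ and $w_k=\Pr(S_1,\dots,S_k\le0,\ S_k=0)$, then

$$\sum_{k\ge0}w_kz^k=\exp\Big\{\sum_k k^{-1}z^k\Pr(S_k=0)\Big\},\qquad0\le z<1.$$

LEMMA 1. *One has $dB=e^{ks}dA$ and*

$$(A+B)(|s|\le\eta,\ k=r)\le2e^{-r\eta/2}.\tag{2.5}$$

*Moreover $\int(1+e^s)\,d\alpha<\infty$, and*

$$L(\theta)=\int_{(-\infty,\theta]}(1-e^s)\,d\alpha,\qquad\alpha\{0\}=L\tau.\tag{2.6}$$

*The last maximizer $\hat\nu$ of $\ell$ over all integers satisfies $\Pr_\nu(\hat\nu=\nu)=L$.*

PROOF. By translation, the probability under $\Pr_0$ that $[-k,0]$ is a face with mark in $E$ equals the corresponding probability for $[0,k]$ under $\Pr_k$. On the latter event $d\Pr_k/d\Pr_0=e^{ks}$. This proves the first assertion. The slope of a face is the average of the increments along it, so (2.5) follows from (2.2).

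The difference $A(s\le\theta)-B(s\le\theta)$ is the probability that two faces meet at $0$, with slope at most $\theta$ on the right and greater than $\theta$ on the left. It equals

$$Q(S_k\le k\theta\text{ for all }k)\,P(S_k>k\theta\text{ for all }k)=L(\theta).$$

Since $(1-e^s)\sum_{r<k}e^{rs}=1-e^{ks}$, this gives the first formula in (2.6). It also shows that $\int|1-e^s|\,d\alpha\le2$. By (2.5), $\alpha[-\eta,\eta]<\infty$, and the integrability follows. Because $A=B$ on $\{s=0\}$,

$$\Pr\nolimits_0(\hat\nu=0)=A(s<0)-B(s<0)=L.$$

Finally, let $w_k$ refer to $Q$. The probability that $0$ is the first maximizer of $\ell$ and $k\ge0$ is the last one equals

$$P(S_j>0\text{ for all }j)\ w_k\ Q(S_j<0\text{ for all }j).$$

These probabilities sum to $L$, and for $k\ge1$ they are the masses which $A$ gives to horizontal faces of length $k$. Therefore $\alpha\{0\}=L\sum kw_k/\sum w_k$. Logarithmic differentiation of the second classical identity shows that this is $L\sum Q(S_k=0)=L\tau$. ∎

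Write $\lambda(s)=(e^s-1)/s$, with $\lambda(0)=1$. Then

$$D(\theta)=\int_{I_\theta}|e^s-1|\,d\alpha,\qquad \lambda(s)=|e^s-1|\int1\{s\in I_\theta\}\frac{d\theta}{\theta^2}\quad(s\ne0).\tag{2.7}$$

It follows that $L\tau+\int D(\theta)\theta^{-2}d\theta=\int\lambda\,d\alpha<\infty$. Thus $J$ is finite and continuous, and it decreases strictly from $\infty$ to $0$. Define $\varepsilon_n$ by

$$J(\varepsilon_n)=n .$$

Clearly $\varepsilon_n\downarrow0$.

LEMMA 2. *Let $s(x)$ be nondecreasing on $(0,1)$, with $e^{s(x)}$ integrable, and let $Y(x)=\int_0^xe^{s(t)}dt$. Then*

$$\int_0^1\frac{\lambda(s(x))}{Y(x)+1-x}\,dx\ge1 .$$

PROOF. Suppose first that $s$ is a step function. Put

$$F(x,b)=\frac1b\log\frac{Y(x)+(1-x)e^b}{Y(x)+1-x},$$

extended by continuity to $b=0$. This is the logarithm of a weighted power mean of order $b$ of the numbers $1$ and $e$. Hence it is nondecreasing in $b$, and all jumps of $F(x,s(x))$ are upward.

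On an interval where $s(x)=b$, the numerator under the logarithm is constant, and the derivative of $F(x,b)$ in $x$ is minus the integrand. Since $F(0,b)=1$ and $F(1,b)=0$, the inequality follows.

In general, round $s$ toward zero to a multiple of $1/N$ and truncate it at $\pm N$. For the resulting step functions $s_N$, both $e^{s_N}$ and $\lambda(s_N)$ are bounded by $1+e^s$. The denominators converge uniformly to a positive continuous function on $[0,1]$, so dominated convergence applies. ∎

THEOREM 1. *For distinct, mutually absolutely continuous $P,Q$, every $n$ and every estimator $\delta$,*

$$\max_{1\le\nu\le n}\Pr\nolimits_\nu(\delta\ne\nu)\ge1-L-\varepsilon_n .$$

PROOF. Suppose that $\Pr_\nu(\delta=\nu)\ge L+\varepsilon$ for $1\le\nu\le n$, with $\varepsilon>0$. It is enough to show that $n\le J(\varepsilon)$.

Consider the measures $dM_j=e^{\hat\ell_j}d\Pr_0$, for which $M_j\ge\Pr_j$. The segment $[j,j+1]$ lies in a unique face $[j-r,j-r+k]$, where $0\le r<k$. On this event $dM_j=e^{rs}d\Pr_{j-r}$ and $dM_{j+1}=e^sdM_j$. Summing over $r$ and $k$, we find that $\log(dM_{j+1}/dM_j)$ has the distribution $\alpha$ under $M_j$.

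Let $s(t)$, $0<t<\alpha(\mathbb R)$, be the quantile function of $\alpha$, and put

$$T(t)=\int_0^te^{s(x)}dx,\qquad G(t)=L+\varepsilon+T(t)-t.$$

By (2.6), $G\ge\varepsilon$. By the Neyman–Pearson lemma, an event of $M_j$-measure $t$ has $M_{j+1}$-measure at least $T(t)$. Hence the numbers $t_j=M_j(\delta\le j)$ satisfy, for $0\le j<n$,

$$t_{j+1}=M_{j+1}(\delta\le j)+M_{j+1}(\delta=j+1)\ge T(t_j)+L+\varepsilon=t_j+G(t_j).$$

Apply Lemma 2 to the function $x\mapsto s(t_j+xG(t_j))$. For this function $G(t_j+xG(t_j))=G(t_j)[Y(x)+1-x]$. Thus the integral of $\lambda(s(t))/G(t)$ over $(t_j,t_{j+1})$ is at least $1$, and

$$n\le\int_0^{\alpha(\mathbb R)}\frac{\lambda(s(t))}{G(t)}\,dt.\tag{2.8}$$

The interval on which $s(t)=0$ has length $L\tau$, and there $G=\varepsilon$. Moreover $G'=e^{s(t)}-1$, so that

$$\int_{\{s(t)\in I_\theta\}}\frac{|e^{s(t)}-1|}{G(t)}\,dt=\log\frac{\varepsilon+D(\theta)}{\varepsilon}.$$

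By (2.7) and Fubini's theorem, the right side of (2.8) is $J(\varepsilon)$. ∎

**3. Second-Order Efficiency of an Equalizer Procedure.** We now show that the term $\varepsilon_n$ in Theorem 1 is asymptotically exact. Write $R=\log(1/\varepsilon)$ and

$$\Lambda=\Lambda(\varepsilon)=-\varepsilon J'(\varepsilon)=\frac{L\tau}\varepsilon+\int_{-\infty}^{\infty}\frac{D(\theta)}{\varepsilon+D(\theta)}\frac{d\theta}{\theta^2}.\tag{3.1}$$

LEMMA 3. *For $0<|\theta|\le\eta$ one has $D(\theta)\ge e^{-C/|\theta|}$. Also $\Lambda/R\to\infty$ as $\varepsilon\to0$.*

PROOF. The variable $Z_1$ takes both signs. Choose $b>1$ so that $Q(0<Z_1\le b)$ and $Q(-b\le Z_1<0)$ are both at least $1/b$. Directing every step toward the origin shows that

$$Q(|S_k|\le b)\ge b^{-k}.\tag{3.2}$$

The closure $H$ of the union of the supports of the $S_k$ is either the whole line or a lattice consisting of all integer multiples of a positive number (Feller, 1971, Section V.4a). Take a bounded open interval $I$ which meets $H$ and whose closure omits $0$. Let $\beta=\sup_{x\in I}|x|$.

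For each $x\in H$ some probability $Q(x+S_r\in I)$ is positive. These probabilities are lower semicontinuous in $x$. By compactness there is an $r_0$ such that $\sum_{r=1}^{r_0}Q(x+S_r\in I)$ is bounded away from zero on $H\cap[-b,b]$.

Let $\theta$ have the sign of $I$, and let $k=\lceil\beta/|\theta|\rceil$. By (3.2), the terms of (2.3) with indices $k+1,\dots,k+r_0$ give

$$\rho(\theta)-\rho(0)\ge c_I\,b^{-k}/(k+r_0),\qquad c_I>0.$$

Hence $D(\theta)>0$, and $\limsup|\theta|\log(1/D(\theta))\le\beta\log b$ as $\theta\to0$ on that side. This proves the first assertion.

If $H$ is a lattice, then $\tau>0$, and the second assertion follows from $\Lambda\ge L\tau/\varepsilon$. Otherwise $\beta$ can be arbitrarily small. For every fixed $K$ we then have $D(1/(KR))\ge\varepsilon$ when $\varepsilon$ is small, and (3.1) gives $\Lambda\ge KR/2$. ∎

To define the procedure, fix $\varepsilon>0$ and *restrict $A$ and $B$ to the marks with $0\le s\le\eta$*. Put $a(\theta)=A(s\le\theta)$, so that $a(0-)=0$. Give each such mark the *rank*

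$$y=a(s-)+u\,[a(s)-a(s-)].$$

The rank is nondecreasing in the slope. Its distribution under $A$ is Lebesgue measure on $(0,a(\eta))$. Define thresholds by

$$t_m=0\quad(m<0),\qquad t_m=\varepsilon+B\{(s,k,u):y<t_{m-k}\}\quad(m\ge0).\tag{3.3}$$

By induction this sequence is nondecreasing. It eventually exceeds $a(\eta)$, since a limit $t\le a(\eta)$ would satisfy $t=\varepsilon+B(y<t)\ge\varepsilon+t$. Put

$$m(\theta)=\min\{m:t_m>a(\theta)\},\qquad N_+=m(\eta).$$

Make the mirror construction for the marks with $-\eta\le s<0$, replacing $s$ by $|s|$ and interchanging $A$ and $B$. This is possible because $dA=e^{k|s|}dB$ for these marks. Denote the resulting quantities by $y'$, $t'_m$ and $N_-$.

Now place an arrow on every face, pointing right if $s\ge0$ and left if $s<0$. All the arrows point toward $\hat\nu$. Then reverse the arrows on the following faces:

- a face with $0\le s\le\eta$ which begins at $m\ge0$, if $y<t_m$;
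- a face with $-\eta\le s<0$ which ends at $-1-m\le-1$, if $y'<t'_m$.

By the monotonicity of ranks and thresholds, the reversed faces of either kind form a finite block adjacent to $\hat\nu$. The first block is empty unless $\hat\nu>0$, and the second is empty unless $\hat\nu<0$. So the arrows again point toward a single integer, which is the estimator $\delta_\varepsilon$.

For $m\ge0$,

$$1\{\delta_\varepsilon=m\}-1\{\hat\nu=m\}=1\{\text{a reversed face begins at }m\}-1\{\text{a reversed face ends at }m\}.$$

Therefore, for $0\le m<N_+$,

$$\Pr\nolimits_m(\delta_\varepsilon=m)=L+A(y<t_m)-B(y<t_{m-k})=L+\varepsilon.$$

By the mirror argument the probability of the correct decision is also $L+\varepsilon$ at $-1,\dots,-N_-$. Shift the origin and replace any estimate outside $\{1,\dots,n\}$ by $1$. This gives a randomized estimator for the original sample, and shows that

$$V_n\ge L+\varepsilon\qquad\text{whenever }n\le N_++N_-.\tag{3.4}$$

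LEMMA 4. *For all sufficiently small $\varepsilon$,*

$$N_++N_-\ge J(\varepsilon)-CR\log(\Lambda/R).$$

PROOF. By Lemma 3 we may assume that $\varepsilon\le1-L$, $R\ge\max(1,1/\eta)$ and $\Lambda\ge2R$. For $\theta\ge0$ put $g(\theta)=\varepsilon+D(\theta)\le1$. We compare $N_+$ with

$$J_+=\frac{L\tau}\varepsilon+\int_0^\infty\log\frac{g(\theta)}\varepsilon\,\frac{d\theta}{\theta^2}.$$

For each mark let $i=\min\{m:y<t_m\}$. Then (3.3) reads $t_m=\varepsilon+B(i+k\le m)$. Consider the nondecreasing sequence

$$W_m=\varepsilon+\int\big(e^{s\min\{k,(m-i)^+\}}-1\big)\,dA .$$

For $0\le m<N_+$ we have $A(i\le m)=t_m=\varepsilon+B(i+k\le m)$. Hence

$$W_m=\int_{\{i\le m<i+k\}}e^{s(m-i)}dA,\qquad W_{m+1}=\int_{\{i\le m<i+k\}}e^{s(m+1-i)}dA.\tag{3.5}$$

For such $m$ let $\theta_m$ be the least $\theta\ge0$ with $a(\theta)\ge t_m$. Thus $\theta_m\le\theta$ if and only if $m<m(\theta)$. Marks with $i\le m$ have $s\le\theta_m$, so that

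$$W_{m+1}\le e^{\theta_m}W_m.\tag{3.6}$$

Next fix $0<\theta\le\eta$, and let $m=m(\theta)$. Marks with $s\le\theta$ have $i\le m$, and all others have $i\ge m$. Put

$$E_\theta=\{s\le\theta,\ i+k>m\},\qquad\omega=t_m-a(\theta)>0.$$

From $g(\theta)=\varepsilon+B(s\le\theta)-a(\theta)$ and the definition of $W_m$ we get

$$g(\theta)=\omega+B(E_\theta),\qquad W_m=\omega+\int_{E_\theta}e^{s(m-i)}dA .$$

Consequently

$$\omega+\int_{E_\theta}e^{-k\theta}dB\le W_{m(\theta)}\le g(\theta).\tag{3.7}$$

By (2.5) and Lemma 3,

$$\int_{E_\theta}k\,dB\le\sum_{r\ge0}\min\{g(\theta),Ce^{-r\eta/2}\}\le Cg(\theta)\log\frac e{g(\theta)}\le Cg(\theta)\min(R,1/\theta).\tag{3.8}$$

Apply Jensen's inequality to the left side of (3.7) divided by $g(\theta)$, regarding $\omega$ as a mass at $k=0$. With (3.8) this gives

$$\log g(\theta)\le\log W_{m(\theta)}+C\min(R\theta,1).\tag{3.9}$$

We split $J_+$ at the slope $\sigma=R/\Lambda^2\le1/R\le\eta$. By (3.6), (3.7) and (3.9), for $\sigma\le\theta\le\eta$,

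$$\log\frac{g(\theta)}{g(\sigma)}\le\sum_{m(\sigma)\le m<N_+}\theta_m1\{\theta_m\le\theta\}+C\min(R\theta,1).$$

With a larger $C$ this also holds for $\theta>\eta$, since $g(\theta)/g(\eta)\le1/D(\eta)$. Integrate it against $\theta^{-2}d\theta$ over $(\sigma,\infty)$. Each term of the sum has $\theta_m>\sigma$ and contributes exactly $1$. The integral of $\min(R\theta,1)$ is $R[1+2\log(\Lambda/R)]$. Therefore

$$\int_\sigma^\infty\log\frac{g(\theta)}{g(\sigma)}\,\frac{d\theta}{\theta^2}\le N_+-m(\sigma)+CR\log(\Lambda/R).\tag{3.10}$$

The rest of $J_+$ is

$$\frac{L\tau}\varepsilon+\int_0^\infty\log\frac{g(\min(\theta,\sigma))}{\varepsilon}\,\frac{d\theta}{\theta^2}\le\frac\Gamma\varepsilon,$$

where, by (2.7),

$$\Gamma=L\tau+\int_0^\infty D(\min(\theta,\sigma))\frac{d\theta}{\theta^2}=\int_{[0,\sigma]}\lambda\,d\alpha\le e^\sigma\alpha[0,\sigma].$$

Formula (3.1) and the monotonicity of $D$ imply that

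$$\Gamma/g(\sigma)\le\Lambda,\qquad D(\sigma)/g(\sigma)\le\sigma\Lambda=R/\Lambda\le1/2.$$

Hence

$$\frac\Gamma\varepsilon\le\frac\Gamma{g(\sigma)}\Big(1+\frac{2R}\Lambda\Big)\le\frac{e^{-\sigma}\Gamma}{g(\sigma)}+\sigma\Lambda+2R\le\frac{\alpha[0,\sigma]}{g(\sigma)}+3R.$$

By (3.5) and (3.7), the marks with $i+k\le m(\sigma)$ contribute at most $\sum_{0\le m<m(\sigma)}W_m\le m(\sigma)g(\sigma)$ to $\alpha[0,\sigma]$. The remaining marks contribute at most $\int_{E_\sigma}k\,dB\le CRg(\sigma)$. Thus $\Gamma/\varepsilon\le m(\sigma)+CR$, and together with (3.10),

$$J_+\le N_++CR\log(\Lambda/R).$$

The same proof applies to the mirror construction, with $A$ and $B$ interchanged also in the definition of $\alpha$. Zero slopes, and with them the term $L\tau$, are then absent. The function $D(\theta)$ is replaced by the right-continuous version of $D(-\theta)$, which is no smaller and differs from it at only countably many points. This gives $J-J_+\le N_-+CR\log(\Lambda/R)$. ∎

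Now fix $0<\gamma<1$ and take $\varepsilon=(1-\gamma)\varepsilon_n$. By (3.1) the function $x\Lambda(x)$ is nondecreasing, so that

$$J(\varepsilon)-n=\int_\varepsilon^{\varepsilon_n}x\Lambda(x)\frac{dx}{x^2}\ge\gamma\Lambda(\varepsilon).$$

Lemma 3 shows that $R\log(\Lambda/R)=o(\Lambda)$. By Lemma 4, $N_++N_-\ge n$ for all large $n$, and (3.4) gives $V_n\ge L+(1-\gamma)\varepsilon_n$.

Further, $\Lambda$ is the derivative of $J(e^{-R})$ in $R$. Lemma 3 therefore implies that $J(e^{-R})/R^2\to\infty$, that is, $\log(1/\varepsilon_n)=o(\sqrt n)$. In view of Theorem 1, we have proved the main result.

THEOREM 2. *For any distinct, mutually absolutely continuous $P$ and $Q$,*

$$\lim_{n\to\infty}\frac{V_n-L}{\varepsilon_n}=1 .$$

*In particular, $V_n-L=\exp\{-o(\sqrt n)\}$.*

For comparison, let $\hat\delta$ be the last maximizer of the likelihood over $1,\dots,n$. The event $\{\hat\delta=\nu\}$ contains $\{\hat\nu=\nu\}$. On their difference $\ell_j\ge\ell_\nu$ for some $j\notin\{1,\dots,n\}$, and $\Pr_\nu(\ell_j\ge\ell_\nu)\le h^{|j-\nu|}$. Taking $\nu=\lceil n/2\rceil$, we obtain

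$$\min_\nu\Pr\nolimits_\nu(\hat\delta=\nu)=L+O(h^{n/2})=L+o(\varepsilon_n).$$

So the maximum risk of $\hat\delta$ exceeds the minimax risk by $(1+o(1))\varepsilon_n$. On the other hand,

$$\Pr\nolimits_1(\hat\delta=1)\ge Q(S_k\le0\text{ for all }k)>L.$$

The Bayes probability of the correct decision under the uniform prior is therefore at least $L+c/n$, as asserted in Section 1.

**4. Rates of Convergence of the Minimax Risk.** It remains to solve the equation $J(\varepsilon)=n$ asymptotically. Recall that the irrationality exponent $\mu\in[2,\infty]$ of an irrational $\xi$ is the supremum of those $b$ for which $|\xi-i/k|<k^{-b}$ has infinitely many rational solutions $i/k$. It equals $2$ for almost all $\xi$.

THEOREM 3. *Let $P$ and $Q$ be distinct and mutually absolutely continuous.*

(a) *One has $n(V_n-L)\to L\tau$.*

(b) *Suppose that under $Q$ the variable $Z_1$ has a density $f_1$ which is continuous at $0$, and that $e^{z/2}f_1(z)$ is bounded. Let $f_k$ be its $k$-fold convolution. Then*

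$$n^2(V_n-L)\to2\pi^2L\sum_{k=1}^\infty kf_k(0)\in(0,\infty).$$

(c) *Suppose that $Z_1$ takes just two values $z_1>0>z_2$, and put $\xi=-z_2/(z_1-z_2)$. If $\xi$ is rational, then $\tau>0$. If $\xi$ is irrational with exponent $\mu$, then*

$$\liminf_{n\to\infty}\frac{\log|\log(V_n-L)|}{\log n}=\frac1{\mu+1},\qquad \limsup_{n\to\infty}\frac{\log|\log(V_n-L)|}{\log n}=\frac{\mu-1}{2\mu-1}.$$

*For $\mu=\infty$ these values are $0$ and $1/2$.*

(d) *For every positive sequence $\gamma_n\downarrow0$ there is a pair of Bernoulli distributions with $V_n-L\le\exp\{-\gamma_n\sqrt n\}$ for infinitely many $n$.*

(e) *For Lebesgue almost every pair of distributions on $d\ge2$ points,*

$$V_n-L=\exp\{-n^{1/(d+1)+o(1)}\}.$$

PROOF. By Theorems 1 and 2 it suffices to consider $\varepsilon_n$.

(a) Since $D(\theta)\theta^{-2}$ is integrable, dominated convergence gives $\varepsilon J(\varepsilon)\to L\tau$ as $\varepsilon\to0$.

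(b) The function $h^{-k}e^{z/2}f_k(z)$ is the $k$-fold convolution of a bounded probability density. Hence $f_k(z)\le Ch^ke^{-z/2}$, and $f_k$ is continuous for $k\ge2$. Thus $\kappa=\sum kf_k(0)$ is finite.

It is also positive. Indeed, $f_2>0$ on some open interval $I$. The set $H$ in the proof of Lemma 3 is now the whole line, so $Q(-S_r\in I)>0$ for some $r$. Then $f_{r+2}(0)>0$.

The $k$th term of (2.3) is $k^{-1}\int_0^{k\theta}(e^z-1)f_k(z)\,dz$. For $|\theta|\le\eta$ it is at most $Ckh^{k/2}\theta^2$, and its ratio to $\theta^2$ tends to $kf_k(0)/2$ as $\theta\to0$. Therefore $D(\theta)\sim L\kappa\theta^2/2$, and $D(\theta)\le C\theta^2$ everywhere. Since $\tau=0$, the substitution $\theta=x\sqrt\varepsilon$ gives

$$\sqrt\varepsilon\,J(\varepsilon)\to\int_{-\infty}^\infty\log(1+L\kappa x^2/2)\frac{dx}{x^2}=\pi\sqrt{2L\kappa},$$

which proves (b).

For the remaining parts, suppose that $Z_1$ takes finitely many values and that $\tau=0$. Let $\psi(K)>0$ be the smallest possible value of $|S_k|/k$ for $k\le K$. By (3.2), $\psi(K)\to0$. We claim that for large $R$

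$$c\min\Big\{\frac R{\psi(cR)},\,e^{R/2}\Big\}\le J(e^{-R})\le\frac{CR}{\psi(CR)}.\tag{4.1}$$

For the upper bound let $\psi=\psi(CR)$. A face with $|s|<\psi$ has length greater than $CR$. By (2.7) and (2.5), for a sufficiently large $C$,

$$\int_{|\theta|<\psi}D(\theta)\frac{d\theta}{\theta^2}\le\int_{\{|s|\le\eta,\ k>CR\}}k\,d(A+B)\le e^{-R}.$$

Hence $J(e^{-R})\le1+2\psi^{-1}\log(1+e^R)$.

For the lower bound let $w$ be the smallest probability of a value of $Z_1$ under $P$ or $Q$. Choose $c$ with $w^c=e^{-1/4}$, and let $\psi=\psi(cR)$. For some $k\le cR$ the sum $S_k$ has a possible value $\pm k\psi$. Its probabilities under $P$ and $Q$ differ by at least $w^k(e^{k\psi}-1)\ge k\psi e^{-R/4}$. By (2.3), $D(\theta)\ge\frac L2\psi e^{-R/4}$ on the half-line beyond $\pm\psi$. Thus

$$J(e^{-R})\ge\psi^{-1}\log\big(1+\tfrac L2\psi e^{3R/4}\big).$$

The right side decreases in $\psi$. Replacing $\psi$ by $\max(\psi,e^{-R/2})$ completes the proof of (4.1).

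(c) The possible values of $S_k/k$ are $(z_1-z_2)(i/k-\xi)$, $0\le i\le k$. This settles the rational case.

For irrational $\xi$ let $b_j$ be the denominators of its continued fraction convergents. We use the standard facts that the error of the $j$th convergent lies between $1/(2b_jb_{j+1})$ and $1/(b_jb_{j+1})$, and that

$$\mu=1+\limsup_j\frac{\log b_{j+1}}{\log b_j}.$$

Any other fraction with denominator at most $b_{j+1}/2$ is at distance at least $2/(b_jb_{j+1})$ from that convergent. Consequently

$$\psi(K)\le\frac C{b_jb_{j+1}}\quad(b_j\le K<b_{j+1}),\qquad\psi(b_{j+1}/2)\ge\frac c{b_jb_{j+1}}.\tag{4.2}$$

Thus $\log(1/\psi(K))/\log K$ has lower limit $1+1/(\mu-1)$. Its upper limit is $\mu$ by definition. By (4.1), the lower and upper limits of $\log J(e^{-R})/\log R$ are $2+1/(\mu-1)$ and $\mu+1$. They are the same along the sequence $R_n=\log(1/\varepsilon_n)$, because $J$ is monotone and $\log(n+1)/\log n\to1$. Taking reciprocals proves (c).

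(d) Every $\xi\in(0,1)$ occurs for a Bernoulli pair. Indeed, take $z_1=1-\xi$ and $z_2=-\xi$, choose $Q$ so that $E^Qe^{Z_1}=1$, and put $dP=e^{Z_1}dQ$.

Choose the partial quotients of $\xi$ successively so large that $\gamma_{b_{j+1}}\le1/b_j$. Apply the upper bound in (4.1) with $CR=b_{j+1}/2$. By (4.2), $J(e^{-R})\le n$ for $n=\lceil C'b_jb_{j+1}^2\rceil$, where $C'\ge1$ does not depend on $j$. For this $n$ and all large $j$,

$$\log(1/\varepsilon_n)\ge R\ge c\sqrt{n/b_j}\ge\gamma_n\sqrt n.$$

(e) Let $z_i=\log(p_i/q_i)$. The map $(p,q)\mapsto z\in\mathbb R^d$ has full rank where $p\ne q$, since a vector annihilating its differential must be proportional to both $p$ and $q$. Preimages of null sets are therefore null. It suffices to consider almost all $z$ with, say, $z_1>0>z_d$. For $d=2$ the assertion follows from (c), so let $d\ge3$.

Put $\zeta=(z_1,\dots,z_{d-1})/|z_d|$. The possible values of $S_k$ are $|z_d|(v\cdot\zeta-v_d)$, where $v=(v_1,\dots,v_{d-1})$ and $v_1,\dots,v_d$ are nonnegative integers with sum $k$. Let $\|\cdot\|$ denote the distance to the nearest integer, and fix $0<\gamma<1$.

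By the Borel–Cantelli lemma, almost every $\zeta$ satisfies $\|v\cdot\zeta\|\ge c|v|^{1-d-\gamma}$ for all nonzero integer vectors $v$, with $c=c(\zeta,\gamma)>0$. Hence $\tau=0$ and $\psi(K)\ge cK^{-d-\gamma}$.

Conversely, fix an integer $M\ge1$. Consider the integer vectors $v$ whose coordinates have no common divisor and satisfy

$$K/2\le v_1\le K,\qquad0\le v_i\le K/M\quad(1<i<d).$$

Their number is of order $K^{d-1}$, and no two are proportional. For $\zeta$ uniform on a unit cube, the variables $v\cdot\zeta$ modulo $1$ are therefore uniform and pairwise independent. By Chebyshev's inequality, the probability that none satisfies $\|v\cdot\zeta\|\le K^{1-d+\gamma}$ is $O(K^{-\gamma})$.

By the Borel–Cantelli lemma, for almost every $\zeta$ and every $M$ such a vector exists for all large $K$ which are powers of $2$. If $M$ is large enough, depending on $\zeta$, then $v\cdot\zeta>0$. Its nearest integer $v_d$ is then nonnegative and $O(K)$. Thus $\psi(CK)\le CK^{-d+\gamma}$ for these $K$.

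Letting $\gamma\to0$ along a sequence and using monotonicity, we get $\psi(K)=K^{-d+o(1)}$. By (4.1), $J(e^{-R})=R^{d+1+o(1)}$, which proves (e). ∎

For normal distributions with unit variance and means $2\Delta$ apart, part (b) gives

$$V_n=L\Big[1+\frac{\pi^2}{\Delta n^2}\sum_{k=1}^\infty\sqrt k\,\varphi(\Delta\sqrt k)\Big]+o(n^{-2}),$$

where $\varphi$ is the standard normal density.

For a coin whose probability of heads changes from $2/3$ to $1/3$, the formulas for the simple random walk give $L=1/6$ and $\tau=2$. If the probability changes from $1/2$ to $1/3$, then $\xi=2-\log_23$. This number has a finite irrationality exponent (Baker, 1975, Theorem 3.1), so the convergence is faster than any power of $n$. Its rate is $\exp\{-n^{1/3+o(1)}\}$ if and only if $\log_23$ has irrationality exponent $2$.

Table 1 collects these examples. The two normal constants use the values $L=.280$ and $L=.641$ tabulated by Rukhin (1994).

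*Table 1: The excess of the minimax probability of the correct decision over its limit*

| Distributions | $V_n-L$ for large $n$ |
|---|---|
| Coins, $2/3$ and $1/3$ | $\sim1/(3n)$ |
| Normal, $\Delta=0.5$ | $\sim c/n^2$, $c\approx44$ |
| Normal, $\Delta=1$ | $\sim c/n^2$, $c\approx5.8$ |
| Coins, $1/2$ and $1/3$ | $\le\exp\{-n^c\}$ for some $c>0$ |
| Almost any two coins | $\exp\{-n^{1/3+o(1)}\}$ |

The limits above are for fixed $P$ and $Q$, and the coin examples show that the rate can change under arbitrarily small perturbations of these distributions. The risk bound of Theorem 1 is not asymptotic. It also applies when the distributions depend on $n$ or are unknown to the statistician, but its sharpness in those settings is not claimed.
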